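\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmin}{m_{\min}}
\newcommand{\mmax}{m_{\max}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\title{Sharp Thresholds for Estimating the Number of Blocks\\ by Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most community detection methods need the number of blocks $r$ as an input. Yan, Sarkar and Cheng avoided this with a trace-penalized semidefinite program, and gave sufficient conditions under which it returns both $r$ and the clustering. We find the sharp thresholds of this program. Its trace counts the blocks throughout an explicit window of penalties, and neither end of the window can be moved by a constant factor. Counting needs a signal-to-noise ratio of order $\log(n/\mmin)$ instead of $\log n$, where $\mmin$ is the smallest block size. At logarithmic signal strength we determine the exact recovery threshold for general connection probabilities and up to $n^{1-\Omega(1)}$ blocks of comparable sizes. A second obstruction appears when blocks are numerous: beyond $n^{(1-\log 2)/2}$ blocks, the program can fail for every penalty even though the blocks are the connected components of the graph.
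\end{abstract}

\section{Introduction}

The number of communities in a network is seldom known in advance. Yan, Sarkar and Cheng \cite{YSC} proposed to learn it together with the memberships, by moving the trace constraint of the Peng--Wei semidefinite program (SDP) \cite{PW} into the objective with a penalty $\lambda$. The trace of the solution then estimates the number of blocks $r$. Their main theorem concerns weakly assortative stochastic block models (SBMs) \cite{HLL}. If the blocks are well separated and $\lambda$ lies in a certain range, the solution is the true normalized clustering matrix.

That theorem leaves three questions open. First, it obtains $r$ through exact recovery, so it needs degrees of order $\log n$, although counting should tolerate some misclassified nodes. Second, its range for $\lambda$ is only sufficient and involves unspecified constants. Third, its separation condition is not sharp. For example, take $r$ disjoint random graphs with expected degree $a\log n$. The condition requires $a\ge24$ and $r=O(\log n)$, while the blocks are connected as soon as $a>1$.

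We address all three. The trace is accurate whenever $\lambda$ lies between the spectral norm of the noise and the least cost of merging two blocks. The separation needed for this involves $\log(n/\mmin)$ in place of $\log n$, and it allows bounded degrees once high-degree nodes are trimmed. We prove matching converses on both sides of the window.

Inside the window, we show that exact recovery is decided by two kinds of nodes. A node may prefer another block, and one such node destroys exactness. A node may also prefer to belong to no block. Such nodes are harmless until there are about as many of them as a block has members, and then they form a spurious cluster. In the example above, with $r=n^\gamma$, the threshold turns out to be $a=\max\{1,\,2\gamma/(1-\log2)\}$.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the results and develops the dual witness. Section~\ref{sec:tuning} applies them to tuning and to nested blocks. The remaining proofs are in the appendices.

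\section{Problem Setup and Notations}\label{sec:setup}

The $n$ nodes are divided into $r\ge2$ blocks $S_1,\dots,S_r$ of sizes $m_k\in[\mmin,\mmax]$, with membership matrix $Z\in\{0,1\}^{n\times r}$. Distinct nodes $u\in S_k$ and $v\in S_\ell$ are joined independently with probability $B_{k\ell}$, and $A$ is the adjacency matrix. Put
\[
P=ZBZ^T,\qquad W=A-P,\qquad d=\max_k\sum_\ell m_\ell B_{k\ell},\qquad \pmax=\max_{k,\ell}B_{k\ell}.
\]
Let $\bar d_u(S_\ell)$ be the number of neighbors of $u$ in $S_\ell$, divided by $m_\ell$. The trimmed matrix $A^\tau$ is obtained by deleting all edges at nodes whose degree exceeds $\tau$.

\paragraph{The normalized clustering matrix.}
The target is the projection $X_0=Z\diag(m_1,\dots,m_r)^{-1}Z^T$, which has trace $r$. We write $\Pi=I-X_0$.

\paragraph{Assortativity (weak vs.\ pairwise).}
Weak assortativity \cite{AL} means that $\delta=\min_k(B_{kk}-\max_{\ell\ne k}B_{k\ell})$ is positive. We need only the pairwise condition
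\[
D_{k\ell}:=B_{kk}+B_{\ell\ell}-2B_{k\ell}>0\qquad(k\ne\ell),
\]
which is weaker because $D_{k\ell}\ge2\delta$. The two ends of the window and the signal-to-noise ratio are
\[
\lambda_-=\max\{\|W\|,\sqrt d\},\qquad
\lambda_+=\min_{k\ne\ell}\frac{D_{k\ell}}{1/m_k+1/m_\ell},\qquad
s=\min\Big\{\lambda_+,\ \min_{k\ne\ell}\frac{D_{k\ell}^2}{B_{kk}/m_k+B_{k\ell}/m_\ell}\Big\}.
\]
From $B_{k\ell}\le d/m_\ell$ we get $\lambda_+^2/d\le s\le\lambda_+\le d$ whenever $\lambda_+>0$. If $\delta>0$, then also
\begin{equation}\label{eq:compare}
\lambda_+\ge\mmin\delta,\qquad s\ge\mmin\delta^2/\pmax .
\end{equation}

The indicator vector of a set $T$ is $\one_T$, the Euclidean and operator norms are $\|\cdot\|$, and $X\ge0$ is meant entrywise. A bar over a quantity indexed by nodes denotes its average over a block. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Related Work}\label{sec:related}

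\paragraph{Methods for estimating $r$.}
Penalized likelihood criteria are consistent \cite{WB,CL}, but they optimize or sum over labelings. The Bethe Hessian is efficient, and for fixed $r$ it counts the eigenvalues above the Kesten--Stigum threshold, even at bounded degree \cite{LL,SZ,DM}. For full-rank $B$ and fixed $r$ it needs less signal than our results do. However, eigenvalue counts target the rank of $B$. The weakly assortative model $B_{k\ell}\propto2+\cos(2\pi(k-\ell)/r)$ has rank three for every $r\ge3$, and we make no rank assumption. For fixed $r$, Abbe and Sandon \cite{AS} reach the information-theoretic limit of exact recovery without knowing the parameters, by a method that is not an SDP.

\paragraph{Comparison to other convex relaxations.}
Sharp SDP thresholds are known for planted partitions with a fixed number of blocks \cite{HWX,PWe} and with $o(\log n)$ equal blocks \cite{ABKK}. Guo, Fang and Lu \cite{GFL} recently settled the case of $\Theta(\log n)$ equal blocks. Those programs take block sizes or edge probabilities as input. For the Peng--Wei relaxation, a sharp threshold is known in Gaussian mixtures with slowly growing $r$ \cite{CY}. On graphs with known $r$, exact recovery \cite{PA} and exponential error rates \cite{GV} are known up to constants. For the penalized program on SBMs, the best guarantee we know is still that of \cite{YSC}; see the survey \cite[Section 4]{LCX}.

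Several ingredients of our proofs come from this literature. We start from the witness of \cite{YSC}, whose proof already contains $D_{k\ell}$ before bounding it by $2\delta$. Using an infeasible witness to bound the error follows Fei and Chen \cite{FC}. Multipliers of product form appear in \cite{IMPV,CY}, and test matrices built from polynomials in the adjacency matrix appear in \cite{FM,GFL}.

\paragraph{Hierarchical clustering structures.}
Varying a penalty was observed to reveal nested blocks in \cite{CSX,PWe,YSC}. The analysis of this effect was left open in \cite{YSC}. Section~\ref{sec:tuning} gives a guarantee for balanced hierarchies.

\paragraph{Separation conditions.}
The theorem of \cite{YSC} assumes
\begin{equation}\label{eq:old}
\delta\ge2\sqrt{6\log n}\,\max_k\sqrt{\frac{B_{kk}}{m_k}}+6\max_{k\ne\ell}\sqrt{\frac{B_{k\ell}\log n}{\mmin}}+\frac{c\sqrt{n\pmax}}{\mmin}.
\end{equation}
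Its penalties start at $c_1\max_k\sqrt{m_kB_{kk}}+c_2\sqrt{n\max_{k\ne\ell}B_{k\ell}}$ and end below $\mmin\delta$.

\section{Main Result}\label{sec:main}

Let $\hat X$ denote any solution of the program of \cite{YSC},
\begin{equation}\label{sdp}\tag{SDP-$\lambda$}
\max\ \ip AX-\lambda\tr X\qquad\text{s.t.}\quad X\succeq0,\quad X\ge0,\quad X\one=\one .
\end{equation}
When $r$ is known, (SDP-PW) is the same program with the constraint $\tr X=r$ in place of the penalty.

\begin{theorem}[The window]\label{th:window}
There are absolute constants $C,c>0$ such that the following holds. Let $0<\eps\le1/2$ and suppose that
\begin{equation}\label{eq:sep}
s\ge\frac C{\eps^2}\log\frac n{\eps\,\mmin}.
\end{equation}
With probability at least $1-n^{-1}$, for all $\lambda\in[(1+\eps)\lambda_-,\,(1-\eps)\lambda_+]$,
\[
\max\big\{|\tr\hat X-r|,\ \|\hat X-X_0\|_F^2\big\}\le e^{-c\eps^2s}<\tfrac12 .
\]
If moreover $s\ge C\eps^{-2}\log n$, then $\hat X=X_0$. On the same event, these statements hold for every $\tau\ge2d$ with $A^\tau$ in place of $A$, both in the program and in $\lambda_-$.
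\end{theorem}

\begin{remark}
Condition \eqref{eq:old} implies $s=\Omega(\log n)$, and then $\lambda_-=O(\sqrt d)$ w.h.p. So Theorem~\ref{th:window} contains the theorem of \cite{YSC}, up to the values of absolute constants. For counting, both logarithmic terms of \eqref{eq:old} can be deleted, as the next corollary shows.
\end{remark}

\begin{corollary}\label{cor:count}
There are absolute constants $C_1>2C_2>0$ with the following property. If $\delta\ge C_1\sqrt{n\pmax}/\mmin>0$, then with probability $1-O(n^{-1})$ the program run on $A^{2n\pmax}$ satisfies $|\tr\hat X-r|<1/2$ for all $\lambda\in[C_2\sqrt{n\pmax},\,\mmin\delta/2]$.
\end{corollary}

We turn to penalties outside the window. Call a sequence of models \emph{regular} if all expected degrees are $(1+o(1))d$, $d/\log n\to\infty$, and $\pmax\log n\to0$.

\begin{theorem}[Both ends are sharp]\label{th:ends}
Fix $0<\eps\le1/2$. The following hold w.h.p., uniformly in $\lambda$.
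\begin{enumerate}
\item[(a)] If $s/\log(n/\mmin)\to\infty$, then $\tr\hat X\le r-1+o(1)$ for $\lambda\ge(1+\eps)\max\{\lambda_-,\lambda_+\}$.
\item[(b)] For $0\le\lambda\le(1-\eps)\lambda_-$ we have $\tr\hat X/r\to\infty$ in each of these cases:
\begin{enumerate}
\item[(i)] $\mmin=\Omega(n)$ and $1\le d=o(\log n)$;
\item[(ii)] the model is regular, $d=n^{o(1)}$ and $r\le n^{1-\Omega(1)}$;
\item[(iii)] the model is regular, $n\pmax=O(d)$ and $r=O(\sqrt d)$.
\end{enumerate}
In case (i), $\lambda_-^2\sim\log n/\log((\log n)/d)$. In the other two cases, $\lambda_-\sim2\sqrt d$.
\end{enumerate}
\end{theorem}

\begin{remark}
Where both parts apply, the window opens when $\lambda_+$ passes $\lambda_-$. Before that, every penalty outside $(1\pm o(1))\lambda_-$ gives a wrong count. Two cases are worth recording.

If $\mmin=\Omega(n)$ and $\lambda_+\asymp d\to\infty$, the window for the untrimmed graph opens at
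\[
\lambda_+\sim\sqrt{2\log n/\log\log n}.
\]
This is the scale at which block structure emerges in the spectrum of $A$ \cite{BBK}, and it is far below the degree needed for exact recovery.

Next take $r\to\infty$ blocks of size $m$, with probabilities $p$ within blocks and $q\asymp p$ between them, in the regular range. If $m(p-q)\asymp\sqrt d$, then $s=\Omega(r)$ and $r=O(\sqrt d)$. So the window opens at $m(p-q)\sim2\sqrt d$, twice the Kesten--Stigum value.
\end{remark}

The exact recovery threshold lies at logarithmic signal strength. We study it under the assumption that, for a constant $K$,
\begin{equation}\label{eq:regime}
\mmin\ge n^{1/K},\qquad\mmax\le K\mmin,\qquad\mmin\pmax\le K\log n .
\end{equation}
Say that $u\in S_k$ is \emph{misplaced at level $\mu$} if, for some $\ell\ne k$,
\[
\bar d_u(S_k)-\frac{B_{kk}}2-\frac\mu{2m_k}\ \le\ \bar d_u(S_\ell)-\frac{B_{\ell\ell}}2+\frac\mu{2m_\ell}.
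\]
Say that it is \emph{detached at level $\mu$} if the left side is at most zero. Let $N_1(\mu)$ and $N_2(\mu)$ be the expected numbers of misplaced and detached nodes. Both are explicit in terms of binomial distributions.

\begin{theorem}[Exact recovery]\label{th:exact}
Assume \eqref{eq:regime}. Fix $\eps>0$ and let $\mu=\mu_n\ge0$ be deterministic.
\begin{enumerate}
\item[(a)] If $N_1(\mu+\eps\log n)\to0$ and $N_2(\mu+\eps\log n)\le\mmin n^{-\eps}$, then w.h.p.\ $X_0$ is the unique solution of \eqref{sdp} for all $\lambda\in[\lambda_-+1,\mu]$. The condition on $N_2$ is not needed if $r=n^{o(1)}$.
\item[(b)] If $N_1(\mu-1)\to\infty$ or $N_2(\mu-1)\ge\mmin n^{\eps}$, then w.h.p.\ $X_0$ is not a solution for any $\lambda\ge\mu$.
\end{enumerate}
\end{theorem}

For example, fix $r$, let $m_k\sim\pi_kn$, and let $B=Q\log n/n$ with $\pi$ and $Q$ fixed and positive. Take $\lambda=(t+o(1))\log n$ with $\lambda\gg\sqrt{\log n}$. By Cram\'er's theorem, exact recovery holds or fails according as
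\[
\min_{k\ne\ell}\ \sup_{\theta\ge0}\Big\{\pi_kQ_{kk}(1-e^{-\theta/\pi_k})+\pi_\ell Q_{k\ell}(1-e^{\theta/\pi_\ell})-\frac\theta2\Big(Q_{kk}-Q_{\ell\ell}+\frac t{\pi_k}+\frac t{\pi_\ell}\Big)\Big\}
\]
is greater or less than one.

For the planted partition we obtain the whole phase diagram. Let there be $r=n^{\gamma+o(1)}$ blocks of size $m$, where $0\le\gamma<1$. Let $B_{kk}=p$ and $B_{k\ell}=q$ for $k\neq\ell$, with
\[
\frac{mp}{\log n}\to a,\qquad\frac{mq}{\log n}\to b<a,\qquad\frac{\sqrt{nq}}{\log n}\to\sigma<\infty .
\]
With $h(x)=x\log x-x+1$, define
\[
\cI(t)=\sup_{\theta\ge0}\{a(1-e^{-\theta})+b(1-e^\theta)-\theta t\},\qquad
\cJ(t)=a\,h\Big(\min\Big\{\frac{a+t}{2a},1\Big\}\Big).
\]

\begin{theorem}[Phase diagram]\label{th:pp}
Let $\lambda=t\log n$ with $t>0$ and $t\ne2\sigma$. Each event below holds w.h.p.\ if all its inequalities hold, and fails w.h.p.\ if one of them is strictly reversed.
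\begin{enumerate}
\item[(a)] $|\tr\hat X-r|<1/2$: \quad $2\sigma<t<a-b$ and $\cJ(t)>\gamma$.
\item[(b)] $X_0$ is the unique solution of \eqref{sdp}: \quad $t>2\sigma$, $\cI(t)>1$ and $\cJ(t)>\gamma$.
\item[(c)] $X_0$ is the unique solution of (SDP-PW): \quad $\cI(2\sigma)>1$ and $\cJ(2\sigma)>\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Here $s\asymp\log n$. So part (a) with $\gamma>0$ shows that the logarithm in \eqref{eq:sep} cannot be replaced by anything of smaller order. For $\sigma=0$, part (c) reads
\[
(\sqrt a-\sqrt b)^2>1\qquad\text{and}\qquad a>\frac{2\gamma}{1-\log2}.
\]
The first inequality is the usual information-theoretic condition. The second becomes the binding one when $\gamma>(1-\log2)/2\approx0.153$.
\end{remark}

\subsection{Dual Certificate Witness}

This subsection is deterministic. For $u\in S_k$ let $e_{u\ell}=\bar d_u(S_\ell)-B_{k\ell}$. Its average over $S_k$ satisfies $\bar e_{k\ell}=\bar e_{\ell k}$. Following \cite{YSC}, set
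\[
\alpha_u=\frac{B_{kk}}2-\frac\lambda{2m_k}+e_{uk}-\frac{\bar e_{kk}}2,\qquad M=\lambda I-A+\alpha\one^T+\one\alpha^T .
\]
The \emph{margins} $\rho_{u\ell}=(M\one_{S_\ell})_u/m_\ell$ vanish for $\ell=k$. For $\ell\ne k$,
\begin{equation}\label{eq:margin}
\rho_{u\ell}=\alpha_u+\bar\alpha_\ell-\bar d_u(S_\ell)=c_{k\ell}+e_{uk}-e_{u\ell}+\frac{\bar e_{\ell\ell}-\bar e_{kk}}2,
\qquad c_{k\ell}=\frac12\Big(D_{k\ell}-\frac\lambda{m_k}-\frac\lambda{m_\ell}\Big).
\end{equation}
Write $M=\Lambda+\Gamma$, where $\Lambda=\Pi M\Pi=\Pi(\lambda I-W)\Pi$ and $\Gamma=MX_0+X_0M-X_0MX_0$. The diagonal blocks of $\Gamma$ vanish. For $u\in S_k$ and $v\in S_\ell$ with $k\ne\ell$,
\begin{equation}\label{eq:gamma}
\Gamma_{uv}=\rho_{u\ell}+\rho_{vk}-\bar\rho_{k\ell}
=c_{k\ell}+e_{uk}-e_{u\ell}+e_{v\ell}-e_{vk}+\bar e_{k\ell}-\frac{\bar e_{kk}+\bar e_{\ell\ell}}2 .
\end{equation}
Since $\ip M{X_0}=0$, the program minimizes
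\[
F(X):=\ip{A-\lambda I}{X_0-X}=\ip MX=\ip\Lambda X+\ip\Gamma X
\]
over feasible $X$, and $F(\hat X)\le0$. For feasible $X$ put $x_{k\ell}=\one_{S_k}^TX\one_{S_\ell}$ and
\[
U=\ip\Pi X,\qquad L=\sum_{k\ne\ell}\frac{x_{k\ell}}{m_k},\qquad\cD=\sum_{k\ne\ell}D_{k\ell}x_{k\ell}\ \ge\ 2\lambda_+L .
\]
Both $U$ and $L$ are nonnegative. Since $\ip{X_0}X=r-L$ and $0\preceq X\preceq I$,
\begin{equation}\label{eq:UL}
\tr X-r=U-L,\qquad\|X-X_0\|_F^2\le U+L,\qquad\ip\Lambda X\ge(\lambda-\|W\|)U .
\end{equation}

\paragraph{Approximate positivity of $\Gamma$.}
The proof in \cite{YSC} needs $\Gamma\ge0$. But each row of $X$ has total mass one, so an atypical node can do only limited damage. For $\eta>0$ and $u\in S_k$ define
\[
\xi_u=\max_\ell\big(|e_{u\ell}|-\eta D'_{k\ell}\big)_+,\qquad\beta=6\sum_u\xi_u,
\]
where $D'_{k\ell}=D_{k\ell}$ for $\ell\ne k$ and $D'_{kk}=\min_{\ell\ne k}D_{k\ell}$.

\begin{lemma}\label{lem:approx}
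If $\lambda_+>0$, every feasible $X$ satisfies $\big|\ip\Gamma X-(\cD/2-\lambda L)\big|\le6\eta\cD+\beta$.
\end{lemma}

\begin{proof}
Averaging gives $|\bar e_{k\ell}|\le\eta D'_{k\ell}+(\bar\xi_k+\bar\xi_\ell)/2$. By \eqref{eq:gamma},
\[
|\Gamma_{uv}-c_{k\ell}|\le6\eta D_{k\ell}+(2\xi_u+\bar\xi_k)+(2\xi_v+\bar\xi_\ell).
\]
Multiply by $X_{uv}$ and sum, using $X\one=\one$ and $\sum_{k\ne\ell}c_{k\ell}x_{k\ell}=\cD/2-\lambda L$.
\end{proof}

\paragraph{Repairing the witness.}
For exact recovery we move a correction from $\Gamma$ to $\Lambda$. Suppose that $\lambda\ge\|W\|+1$ and that a symmetric matrix $\Delta$ with zero diagonal blocks satisfies
\begin{equation}\label{eq:repair}
\Delta Z=0,\qquad\Delta\succeq-\tfrac12I,\qquad(\Gamma-\Delta)_{uv}>0\ \text{ for $u,v$ in different blocks}.
\end{equation}
Then $F(X)\ge U/2+\ip{\Gamma-\Delta}X$. So $F(X)\le0$ forces $U=L=0$, that is, $X=X_0$. Appendix~\ref{app:exact} constructs $\Delta$. The next lemma gives the two obstructions.

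\begin{lemma}\label{lem:beat}
Let $\lambda\ge0$. (a) If some margin is negative, then $X_0$ is not optimal. (b) If $\alpha_u\le-x<0$ on a nonempty set $T$, then for each $0<\theta\le1/2$ some feasible $X$ has
\[
F(X)\le\theta(\lambda-2x|T|)+2\theta^2\lambda|T|/\mmin .
\]
In particular, $X_0$ is not optimal if $2x|T|>\lambda$.
\end{lemma}

\begin{proof}
If nonzero vectors $z_j\ge0$ sum to $\one$, then $X=\sum_jz_jz_j^T/(\one^Tz_j)$ is feasible. Start from $z_k=\one_{S_k}$. For (a), moving a fraction $\theta$ of node $u$ to $z_\ell$ gives $F(X)=2\theta\rho_{u\ell}+O(\theta^2)$.

For (b), let $T_k=T\cap S_k$, $z_0=\theta\one_T$ and $z_k=\one_{S_k}-\theta\one_{T_k}$. For $k\ge1$ we have $z_k^TMz_k=\theta^2\one_{T_k}^TM\one_{T_k}$ and $\one^Tz_k\ge\mmin/2$. Since $A\ge0$, every $T'\subseteq T$ satisfies $\one_{T'}^TM\one_{T'}\le\lambda|T'|-2x|T'|^2$. Apply this to $T$ and to each $T_k$.
\end{proof}

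\paragraph{Small penalties.}
Below the window we have no candidate solution. Instead we bound the optimal multipliers in terms of the trace.

\begin{lemma}\label{lem:dual}
Let $\lambda\ge0$. For each solution $\hat X$ there is a vector $y$ such that
\begin{equation}\label{eq:dual}
\ip{A-\lambda I}Y\le2y^TY\one\qquad\text{whenever }Y\succeq0\text{ and }Y\ge0 .
\end{equation}
It satisfies $2\cdot\one^Ty=\ip{A-\lambda I}{\hat X}$ and
$\|y\|\le\min\big\{(\|A\|+\lambda)(\tr\hat X)^{1/2},\ \sqrt n+\lambda(\tr\hat X)^{1/2}\big\}$.
\end{lemma}

\begin{proof}
The matrix $(I+\one\one^T/n)/2$ is strictly feasible. By strong duality, $\lambda I-A+y\one^T+\one y^T=\Lambda'+\Gamma'$ with $\Lambda'\succeq0$, $\Gamma'\ge0$, $\Lambda'\hat X=0$ and $\Gamma'_{uv}\hat X_{uv}=0$ for all $u,v$. This gives \eqref{eq:dual}. Multiplying by $\hat X$ and taking diagonals gives
\[
(I+\hat X)y=\diag\big((A-\lambda I)\hat X\big).
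\]
Summing the coordinates gives the formula for $\one^Ty$. Since $\hat X\succeq0$, the norm of $y$ is at most that of the right side. Finally, $\|\hat X\|_F^2\le\tr\hat X$ and $0\le(A\hat X)_{uu}\le1$.
\end{proof}

\section{Tuning and Substructure Finding}\label{sec:tuning}

\paragraph{A rule with no tuning.}
Suppose that $\mmin=\Omega(n)$ and $\lambda_+\asymp d\to\infty$, however slowly. Let $\hat d$ be the average degree, and take $\tau=\hat d^{5/4}$ and $\lambda=\hat d^{3/4}$. W.h.p.\ $\hat d\asymp d\asymp n\pmax$, so \eqref{eq:trim} below gives $\lambda_-=O(d^{5/8})$ for $A^\tau$. Also $s\ge\lambda_+^2/d\asymp d$. By Theorem~\ref{th:window}, a single SDP returns $\tr\hat X=r+O(e^{-\Omega(d)})$ w.h.p.

\paragraph{Nested blocks.}
The proof of Theorem~\ref{th:window} uses only that edges are independent, with probabilities $p_{uv}$ satisfying $\sum_{v\in S_\ell}p_{uv}=m_\ell B_{k\ell}$ for $u\in S_k$. Here the values $p_{uu}\in[0,1]$ may be chosen freely. So the theorem applies at every level of a balanced hierarchy.

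Specifically, take strictly nested partitions at levels $0,\dots,H$, with level $0$ trivial. Level $j$ has blocks of size $m^{(j)}$ and normalized clustering matrix $X^{(j)}$. Join two nodes with probability $p_j$ if $j$ is the deepest level at which they share a block, where $p_0<\dots<p_H$. The probability matrix is $P^*=np_0X^{(0)}+\sum_{i\ge1}m^{(i)}(p_i-p_{i-1})X^{(i)}$. Put
\[
\nu_j=\sum_{i\ge j}m^{(i)}(p_i-p_{i-1}),\qquad \nu_{H+1}=0,\qquad \nu_*=\max\{\|A-P^*\|,\sqrt d\}.
\]
At level $j\ge1$ we have $\lambda_+=\nu_j$ and $\|P^*-P\|=\nu_{j+1}$. So if \eqref{eq:sep} holds at that level, the conclusion of Theorem~\ref{th:window} holds with $X_0=X^{(j)}$ for
\[
(1+\eps)(\nu_{j+1}+\nu_*)\le\lambda\le(1-\eps)\nu_j .
\]
As $\lambda$ decreases, the solution therefore visits these levels in order.

\section{Conclusion}

We have located the range of penalties in which \eqref{sdp} counts the blocks, shown that counting needs much less signal than exact recovery, and determined the exact recovery threshold for up to polynomially many blocks. The converses concern this program and are not information-theoretic. We have not proved that the lower end is sharp when $d\asymp\log n$, when $d\gg\log n$ with unequal expected degrees, or when $\pmax=\Omega(1/\log n)$. A sharp exact recovery threshold for blocks of very different sizes also remains open.

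\begin{thebibliography}{99}\small
\bibitem{AS} E. Abbe and C. Sandon. Recovering communities in the general stochastic block model without knowing the parameters. \emph{NeurIPS}, 2015.
\bibitem{ABKK} N. Agarwal, A. S. Bandeira, K. Koiliaris and A. Kolla. Multisection in the stochastic block model using semidefinite programming. arXiv:1507.02323.
\bibitem{AL} A. A. Amini and E. Levina. On semidefinite relaxations for the block model. \emph{Ann. Statist.}, 2018.
\bibitem{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles. Largest eigenvalues of sparse inhomogeneous Erd\H os--R\'enyi graphs. \emph{Ann. Probab.}, 2019. arXiv:1704.02953.
\bibitem{CL} A. Cerqueira and F. Leonardi. Estimation of the number of communities in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 2020.
\bibitem{CY} X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.
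\bibitem{CSX} Y. Chen, S. Sanghavi and H. Xu. Improved graph clustering. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{DM} D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.
\bibitem{FM} Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? \emph{STOC}, 2017.
\bibitem{FC} Y. Fei and Y. Chen. Achieving the Bayes error rate in stochastic block model by SDP, robustly. \emph{COLT}, 2019.
\bibitem{Fin} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 1992.
\bibitem{GV} C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. arXiv:1807.07547.
\bibitem{GNT} F. G\"otze, A. Naumov and A. Tikhomirov. Limit theorems for two classes of random matrices with dependent entries. \emph{Theory Probab. Appl.}, 2015.
\bibitem{GFL} S. Guo, E. X. Fang and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.
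\bibitem{HWX} B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{HLL} P. W. Holland, K. B. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 1983.
\bibitem{IMPV} T. Iguchi, D. G. Mixon, J. Peterson and S. Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983.
\bibitem{LHY} R. Lata{\l}a, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.}, 2018.
\bibitem{LL} C. M. Le and E. Levina. Estimating the number of communities by spectral methods. \emph{Electron. J. Stat.}, 2022.
\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017.
\bibitem{LCX} X. Li, Y. Chen and J. Xu. Convex relaxation methods for community detection. arXiv:1810.00315.
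\bibitem{PW} J. Peng and Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.}, 2007.
\bibitem{PWe} A. Perry and A. S. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605.
\bibitem{PA} A. Pirinen and B. Ames. Exact clustering of weighted graphs via semidefinite programming. arXiv:1603.05296.
\bibitem{SZ} L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. arXiv:2411.02835.
\bibitem{WB} Y. X. R. Wang and P. J. Bickel. Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.}, 2017.
\bibitem{YSC} B. Yan, P. Sarkar and X. Cheng. Provable estimation of the number of blocks in block models. \emph{AISTATS}, 2018. arXiv:1705.08580.
\end{thebibliography}

\appendix

\section{Accompanying Results}

We use four published facts about random graphs with independent edges. Replacing $\E A$ by $P$ in them costs at most $\pmax$ in norm.
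\begin{enumerate}
\item[(F1)] For each $\eps>0$, w.h.p.\ $\|W\|\le(2+\eps)\sqrt d+C_\eps\sqrt{\log n}$ \cite[Section 4]{LHY}.
\item[(F2)] If $1\le d=o(\log n)$ and $\pmax=n^{-1+o(1)}$, then w.h.p.\ $\|W\|\le(1+o(1))\sqrt{\ell_n}+C\sqrt{n\pmax}$, where $\ell_n=\log n/\log((\log n)/d)$ \cite[Corollary 1.3]{BBK}.
\item[(F3)] In a regular model, the spectral distribution of $W/\sqrt d$ converges in probability to the semicircle law on $[-2,2]$. This is Wigner's theorem for asymptotically equal row variances \cite{GNT}.
\item[(F4)] With probability $1-n^{-1}$, deleting the edges at any set of at most $10/\pmax$ nodes leaves a matrix $A'$ with $\|A'-\E A\|\le C(\sqrt{n\pmax}+\sqrt{d'})$, where $d'$ is its maximum degree \cite{LLV}.
\end{enumerate}

\begin{lemma}\label{lem:read}
Let each $f_u$ be a function of the edges at $u$, and let $f=\sum_uf_u$. Then $\Var f\le2\sum_u\Var f_u$. If the $f_u$ are indicators, then also $\Pr(f\ge2\E f+6\log n)\le n^{-3}$.
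\end{lemma}

\begin{proof}
Let $V_{uv}=\Var\E[f_u\mid A_{uv}]$. Given $A_{uv}$, the variables $f_u$ and $f_v$ are independent, so their covariance is at most $(V_{uv}+V_{vu})/2$. Bessel's inequality gives $\sum_vV_{uv}\le\Var f_u$, which proves the first claim. Each edge affects at most two of the $f_u$, so the generalized H\"older inequality \cite{Fin} gives $\E e^{f/2}\le\prod_u(\E e^{f_u})^{1/2}$. For indicators this is at most $e^{\E f}$. Apply Markov's inequality.
\end{proof}

The expected number of nodes of degree above $2n\pmax$ is at most $ne^{-n\pmax/3}\le2/\pmax$. By Lemma~\ref{lem:read} and Chebyshev's inequality, this number exceeds $10/\pmax$ with probability at most $n\pmax^2e^{-n\pmax/3}/32\le n^{-1}$. So (F4) gives, with probability at least $1-2n^{-1}$,
\begin{equation}\label{eq:trim}
\|A^\tau-P\|\le C\sqrt\tau\qquad\text{for all }\tau\ge2n\pmax .
\end{equation}

\section{Proof of Theorem \ref{th:window} and Corollary \ref{cor:count}}

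\begin{lemma}\label{lem:beta}
Let $0<\eta\le1$ and $\eta s\ge2$. With probability at least $1-1/(2n)$, for $A$ and for all $A^\tau$ with $\tau\ge2d$,
\[
\beta\le C(n/\mmin)^{3/2}\sqrt d\;e^{-\eta^2s/40}.
\]
With probability at least $1-3n^2e^{-\eta^2s/10}$, all these matrices have $\beta=0$.
\end{lemma}

\begin{proof}
Consider $A$ first. Fix $u\in S_k$ and $\ell$, and write $D=D'_{k\ell}$. The variable $e_{u\ell}$ is a sum of independent terms. Each has range at most $1/m_\ell\le D/s$, and the total variance is at most $B_{k\ell}/m_\ell\le D^2/s$. Also $|\E e_{u\ell}|\le1/m_\ell\le\eta D/2$. Bernstein's inequality gives
\[
\Pr(|e_{u\ell}|>\eta D)\le2e^{-\eta^2s/10}.
\]
Since $d\ge s\ge1$, we have $\E e_{u\ell}^4\le Cd^2/\mmin^4$. By Cauchy--Schwarz, $\E\xi_u^2\le Crd\,\mmin^{-2}e^{-\eta^2s/20}$.

Deleting an edge raises $\sum_u\xi_u$ by at most $2/\mmin$. So all the matrices in the lemma satisfy $\beta\le6\sum_uf_u$, where
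\[
f_u=\xi_u+\frac2{\mmin}\deg(u)\,1\{\deg(u)>2d\}
\]
is computed from $A$. We have $\Pr(\deg(u)>2d)\le e^{-d/3}$ and $\E\deg(u)^4\le Cd^4$. Using Cauchy--Schwarz again, together with $d\ge s$,
\[
\E f_u^2\le\chi^2:=C'rd\,\mmin^{-2}e^{-\eta^2s/20}.
\]
By Lemma~\ref{lem:read}, $\sum_uf_u$ has mean at most $n\chi$ and variance at most $2n\chi^2$. It exceeds $3n\chi$ with probability at most $1/(2n)$. As $r\le n/\mmin$, the first claim follows. The second is a union bound over the events $f_u>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:window}]
Take $\eta=\eps/24$. In the window, $\lambda-\|W\|\ge\eps\lambda/2$ and $\lambda L\le(1-\eps)\cD/2$. By Lemma~\ref{lem:approx} and \eqref{eq:UL},
\[
0\ge F(\hat X)\ge\frac{\eps\lambda}2U+\frac\eps4\cD-\beta\ge\frac{\eps\lambda}2(U+L)-\beta .
\]
Hence $U+L\le2\beta/(\eps\sqrt d)$. By Lemma~\ref{lem:beta} and \eqref{eq:sep}, this is at most $e^{-c\eps^2s}<1/2$ when $C$ is large enough. If $s\ge C\eps^{-2}\log n$, then $\beta=0$ outside an event of probability $1/(2n)$. Both conclusions now follow from \eqref{eq:UL}.
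\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
By \eqref{eq:compare}, $s\ge C_1^2n/\mmin$. For large $C_1$ this gives \eqref{eq:sep} with $\eps=1/2$. By \eqref{eq:compare} and \eqref{eq:trim}, the stated interval lies in the window when $C_2$ is large enough.
\end{proof}

\section{Proof of Theorem \ref{th:ends}}

\paragraph{Part (a).}
Let $\eta\to0$ so slowly that $\eta^2s/\log(n/\mmin)\to\infty$. By Lemma~\ref{lem:beta}, $\beta=o(\sqrt d)=o(\lambda)$. Merging two blocks that attain $\lambda_+$ gives a feasible matrix with $U=0$, $L=1$ and $\cD=2\lambda_+$. By Lemma~\ref{lem:approx},
\[
F(\hat X)\le\lambda_+-\lambda+o(\lambda)\le-\eps\lambda/3 .
\]
From now on $U,L,\cD$ refer to $\hat X$. Since $\ip\Gamma{\hat X}\le0$, the same lemma gives $\cD\le4(\lambda L+\beta)$.

The matrix $\bar X=X_0\hat XX_0$ is feasible, has the same $x_{k\ell}$ as $\hat X$, and satisfies $\ip\Lambda{\bar X}=0$. Applying Lemma~\ref{lem:approx} to both matrices,
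\begin{equation}\label{eq:bar}
F(\hat X)\le F(\bar X)\le F(\hat X)-\eps\lambda U/2+o(\lambda)(1+L).
\end{equation}
So $U=o(1)(1+L)$.

Suppose that $L<1$. Then $F(\bar X)<0$, so $\bar X\ne X_0$. The matrix $X_0-\bar X=X_0(I-\hat X)X_0$ is positive semidefinite with trace $L$, so $L>0$ and
\[
X'=X_0-(X_0-\bar X)/L\succeq0 .
\]
The rows of $X'$ sum to one and its off-diagonal blocks are nonnegative. Its diagonal blocks are constant, so they are nonnegative because $X'\succeq0$. Thus $X'$ is feasible and $F(\hat X)\le F(X')=F(\bar X)/L$. With \eqref{eq:bar} this gives $(1-L)|F(\hat X)|=o(\lambda)$.

Hence $L\ge1-o(1)$ in every case, and $\tr\hat X-r=U-L\le-1+o(1)$.

\paragraph{Part (b), case (i).}
Here $r=O(1)$ and $n\pmax\asymp d=o(\ell_n)$. By (F2), $\lambda_-\le(1+o(1))\sqrt{\ell_n}$. Let $j=\lfloor(1-\eps)\ell_n\rfloor$. Choose two disjoint sets of $\lfloor\mmin/2\rfloor$ nodes between which the edge probability is $\pmax$. The degrees from the first set into the second are independent binomials with mean $d_0\asymp d$. Each is at least $j$ with probability at least
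\[
(d_0/j)^je^{-2d_0}\ge n^{-1+\eps-o(1)}.
\]
W.h.p.\ the maximum degree is at most $\log n$. So a greedy choice gives $N\ge n^{\eps-o(1)}$ vertex-disjoint stars with $j$ leaves each.

Let $z_1,\dots,z_N\ge0$ be the unit top eigenvectors of these stars. Then $z_i^TAz_i\ge\sqrt j\ge\lambda+1$. Taking $Y=\sum_iz_iz_i^T$ in Lemma~\ref{lem:dual} gives
\[
N\le2\|y\|\sqrt{N(j+1)}\le4\log n\,\sqrt{N(j+1)\tr\hat X}.
\]
Hence $\tr\hat X\ge n^{\eps-o(1)}$. Also $\|W\|\ge z_1^TWz_1\ge\sqrt j-o(1)$. As $\eps$ is arbitrary, $\lambda_-^2\sim\ell_n$.

\paragraph{Case (ii).}
In a regular model, (F1) and (F3) give $\lambda_-\sim2\sqrt d$. Fix $j$ so large that the semicircle law, reweighted by $(x+3)^{2j}$, has mean at least $2-\eps$.

Since $P$ has rank at most $r$, the spectral distribution functions of $A$ and $W$ differ by at most $r/n$. At most $r$ eigenvalues of $A$ exceed $\|W\|$ in modulus, and w.h.p.\ $\|A\|\le2d=n^{o(1)}$. So every moment of the spectral distribution of $A/\sqrt d$ converges to that of the semicircle law.

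The matrix $Y=(A+3\sqrt d\,I)^{2j}$ is positive semidefinite and nonnegative. By the choice of $j$ it satisfies $\ip{A-\lambda I}Y\ge n$ w.h.p. Since $\|Y\|=n^{o(1)}$, Lemma~\ref{lem:dual} gives $n\le n^{1/2+o(1)}(\tr\hat X)^{1/2}$. So $\tr\hat X\ge n^{1-o(1)}$.

\paragraph{Case (iii).}
By case (ii) we may assume $d\ge\log^5n$. Keep the same $j$ and put $V=(W+3\sqrt d\,I)/(6\sqrt d)$. W.h.p.\ $0\preceq V\preceq I$, and by (F3),
\begin{equation}\label{eq:gain}
\ip{W-\lambda I}{V^{2j}}\ge c_\eps n\sqrt d .
\end{equation}

We claim that w.h.p.\ all entries of $V^{2j}$ are at least $-\omega$, for some $0<\omega=o(d^{-1/2})$. Fix $u\ne v$. Let $V_{(v)}$ and $V_{(uv)}$ be the principal submatrices omitting the listed nodes. Let $W_u,W_v$ be columns of $W$ with coordinates $u,v$ omitted. Split each walk from $u$ to $v$ at its first visit to $v$ and at its last earlier visit to $u$. This gives
\[
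(V^{2j})_{uv}=\sum_{i_1+i+i_2=2j,\ i\ge1}(V_{(v)}^{i_1})_{uu}\ \psi_i\ (V^{i_2})_{vv},
\qquad\psi_1=V_{uv},\quad\psi_i=\frac{W_u^TV_{(uv)}^{i-2}W_v}{36d}\ \ (i\ge2).
\]
The outer factors lie in $[0,1]$, and $\psi_1\ge-\pmax/\sqrt d$.

For $i\ge2$, note that $V_{(uv)}$, $W_v$ and $W_u$ are independent. Put $z=V_{(uv)}^{i-2}W_v$. Conditionally on $V_{(uv)}$ with norm at most one, Bernstein's inequality gives $\|z\|_\infty\le C\log n$ with probability $1-n^{-3}$. Also $\|z\|\le3\sqrt d$ when $0\preceq V\preceq I$. Conditionally on such a $z$, Bernstein's inequality gives, with probability $1-n^{-3}$,
\[
|W_u^Tz|\le C\big(\sqrt{\pmax d\log n}+\log^2n\big)=o(\sqrt d).
\]
A union bound proves the claim.

Apply \eqref{eq:dual} to $Y=V^{2j}+\omega\one\one^T$. We have $|\ip P{V^{2j}}|\le rd=o(n\sqrt d)$ and $\omega\lambda n=o(n)$. So by \eqref{eq:gain} the left side is at least $(c_\eps-o(1))n\sqrt d$. Since $\ip A{\hat X}\le n\pmax+\|W\|\tr\hat X$, the right side is at most
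\[
2\sqrt n\,\big(\sqrt n+\lambda(\tr\hat X)^{1/2}\big)+\omega n\big(n\pmax+3\sqrt d\,\tr\hat X\big).
\]
This is $o(n\sqrt d)$ if $\tr\hat X=O(\sqrt d)$. Therefore $\tr\hat X/\sqrt d\to\infty$, which suffices because $r=O(\sqrt d)$. \qed

\section{Proof of Theorem \ref{th:exact}}\label{app:exact}

Write $m=\mmin$ and $\kappa=(\log n)/m$. Implicit constants may depend on $K$ and $\eps$. Under \eqref{eq:regime}, the following hold w.h.p., uniformly over nodes and blocks.
\begin{enumerate}
\item[(E1)] $\bar d_u(S_\ell)=O(\kappa)$ and $\bar e_{k\ell}=O(m^{-3/2}\log n)=o(1/m)$.
\item[(E2)] $\bar d_u(S_\ell)=o(\kappa)$ whenever $u\in S_k$ and $B_{k\ell}\le1/m$.
\item[(E3)] For each fixed $\eta>0$ there is $c>0$ such that, for all $k,\ell$, at most $mn^{-c}$ nodes $u\in S_k$ have $|e_{u\ell}|>\eta\kappa$.
\end{enumerate}
Here (E1) is Bernstein's inequality with a union bound. For (E2), a binomial with bounded mean is $O(\log n/\log\log n)$ with probability $1-n^{-3}$. For (E3), each node has the stated deviation with probability $n^{-\Omega(1)}$, and Lemma~\ref{lem:read} applies.

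By (E1) and \eqref{eq:margin}, $\alpha_u$ and $\rho_{u\ell}$ are within $o(1/m)$ of the expressions whose signs define detached and misplaced nodes at level $\lambda$. Both decrease in $\lambda$. All margins $\rho_{u\ell}$ with $u\notin S_\ell$ are negative once $\lambda\ge C\log n$.

\paragraph{Part (b).}
By Lemma~\ref{lem:beat}(a) we may assume $\lambda\le C\log n$. By Lemma~\ref{lem:read}, a count of misplaced or detached nodes whose mean diverges is w.h.p.\ at least half its mean. A node misplaced at level $\mu-1$ has a negative margin for all $\lambda\ge\mu$, and Lemma~\ref{lem:beat}(a) applies. A node detached at level $\mu-1$ has $\alpha_u\le-1/(4\mmax)$. If there are $mn^\eps/2$ of them, Lemma~\ref{lem:beat}(b) applies.

\paragraph{Part (a).}
Let $\zeta=\eps/(4K)$. W.h.p.\ no node is misplaced at level $\mu+\eps\log n$. Then for all $\lambda$ in the stated interval,
\begin{equation}\label{eq:pos}
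\rho_{u\ell}\ge3\zeta\kappa\qquad(u\notin S_\ell).
\end{equation}
In particular $\sqrt d\le\lambda=O(\log n)$, and all $\alpha_u$ and $\rho_{u\ell}$ are $O(\kappa)$.

If $r=n^{o(1)}$, call every pair of distinct blocks \emph{near}. Otherwise call a pair near if $B_{k\ell}>1/m$, and \emph{far} if not. In the second case a block is near to at most $d$ others. So in both cases it is near to $n^{o(1)}$ others. We construct $\Delta$ satisfying \eqref{eq:repair} block by block. Every block will have zero row and column sums, which gives $\Delta Z=0$.

\emph{Near pairs.} Define the centered vectors $x=(\rho_{u\ell}-\bar\rho_{k\ell})_{u\in S_k}$ and $x'=(\rho_{vk}-\bar\rho_{k\ell})_{v\in S_\ell}$. Obtain $z,z'$ by clipping their entries to $[-\zeta\kappa,\zeta\kappa]$ and then subtracting the mean. The entries of $z,z'$ are at most $2\zeta\kappa$ in modulus. Set
\[
\Delta_{S_kS_\ell}=(zz'^T-xx'^T)/\bar\rho_{k\ell}.
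\]
By \eqref{eq:gamma} and \eqref{eq:pos},
\[
(\Gamma-\Delta)_{uv}=(\rho_{u\ell}\rho_{vk}-z_uz'_v)/\bar\rho_{k\ell}>0 .
\]
We have $x_u=e_{uk}-e_{u\ell}+o(\kappa)$. By (E3) with $\eta=\zeta/3$, at most $2mn^{-c}$ entries are clipped. Centering is an orthogonal projection, so $\|x-z\|=O(\kappa\sqrt m\,n^{-c/2})$, and likewise for $x'-z'$. All four vectors have norm $O(\kappa\sqrt m)$. Hence $\|\Delta_{S_kS_\ell}\|=O(n^{-c/2}\log n)$. Each block row contains $n^{o(1)}$ near blocks, so the near part of $\Delta$ has norm $o(1)$.

\emph{Far pairs.} There may be polynomially many of these in a block row, so we correct them all with one matrix of rank at most two. By (E2), \eqref{eq:margin} and \eqref{eq:gamma}, on far pairs
\begin{equation}\label{eq:far}
\Gamma_{uv}=\alpha_u+\alpha_v+o(\kappa).
\end{equation}
Let $g_u=(\zeta\kappa-\alpha_u)_+$. A node with $g_u>0$ is detached at level $\mu+\eps\log n$. By Markov's inequality there are w.h.p.\ at most $mn^{-\eps/2}$ such nodes. Therefore
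\[
\|g\|^2=O(\kappa^2mn^{-\eps/2}),\qquad(\Pi g)_u=g_u+o(\kappa).
\]
Put $\alpha^+=\alpha+g$, whose entries lie between $\zeta\kappa$ and $O(\kappa)$. For $u\in S_k$ put $\phi_u=\alpha^+_u/\bar\alpha^+_k-1$. Then $\phi$ is bounded and sums to zero on each block. With $\omega=\kappa n^{-\eps/4}$, define
\[
\Delta'=(\Pi g)\phi^T+\phi(\Pi g)^T+\omega\phi\phi^T ,
\]
and let $\Delta$ agree with $\Delta'$ on far pairs.

For $u\in S_k$ and $v\in S_\ell$ in a far pair, \eqref{eq:far} gives
\[
(\Gamma-\Delta)_{uv}=\frac{\alpha^+_u}{\bar\alpha^+_k}(\bar\alpha^+_k-g_v)+\frac{\alpha^+_v}{\bar\alpha^+_\ell}(\bar\alpha^+_\ell-g_u)+o(\kappa).
\]
If $g_u=0$, then $\bar\alpha^+_\ell-g_u\ge\zeta\kappa$. If $g_u>0$, then by \eqref{eq:margin} and \eqref{eq:pos},
\[
\bar\alpha^+_\ell-g_u\ge\bar\alpha_\ell+\alpha_u-\zeta\kappa\ge\rho_{u\ell}-\zeta\kappa\ge2\zeta\kappa .
\]
The same holds with the roles of $u$ and $v$ exchanged. The two ratios are bounded below by a positive constant, so $(\Gamma-\Delta)_{uv}>0$.

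Completing the square gives $\Delta'\succeq-(\Pi g)(\Pi g)^T/\omega$, and this last matrix has norm $O(n^{-\eps/4}\log n)$. Each block of $\Delta'$ has norm $O(\|g\|\sqrt m+\omega m)=O(n^{-\eps/4}\log n)$. So deleting the diagonal and near blocks changes $\Delta'$ by $o(1)$ in norm. Adding the near part, we get $\Delta\succeq-o(1)I$. This proves \eqref{eq:repair}. \qed

\section{Proof of Theorem \ref{th:pp}}

Assumption \eqref{eq:regime} holds, and we keep the notation of Appendix~\ref{app:exact}. We have $\lambda_+\sim(a-b)\log n$ and $s\asymp\log n$. By (F1) and (F3), $\lambda_-=(2\sigma+o(1))\log n$. If $\gamma>0$, then $mq\to0$, so $b=0$ and (E2) and \eqref{eq:far} apply to all pairs of distinct blocks. For fixed $t\ge0$, binomial large deviations give
\begin{equation}\label{eq:ld}
N_1(t\log n)=n^{1-\cI(t)+o(1)},\qquad N_2(t\log n)/m=n^{\gamma-\cJ(t)+o(1)}.
\end{equation}
The choice of $\ell$ does not affect the first exponent. If $\gamma=0$, there are only $n^{o(1)}$ choices. If $\gamma>0$, then for each fixed $\zeta>0$ a node has $\zeta\log n$ neighbors in some other block with probability $n^{-\omega(1)}$. Both $\cI$ and $\cJ$ are continuous and nonincreasing on $[0,\infty)$, and $\cJ$ is strictly decreasing on $[0,a]$.

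\paragraph{Part (a).}
If $t<2\sigma$, Theorem~\ref{th:ends}(b)(ii) shows that the count fails. So let $t>2\sigma$. If $\gamma=0$, then $s/\log r\to\infty$, and the claim follows from Theorems~\ref{th:window} and~\ref{th:ends}(a). Assume from now on that $\gamma>0$.

\emph{Success.} Let $t<a$, fix a small $\zeta>0$, and put $g_u=(\zeta\kappa-\alpha_u)_+$. By \eqref{eq:far}, $\Gamma_{uv}\ge\zeta\kappa-g_u-g_v$ between different blocks. So every feasible $X$ satisfies
\begin{equation}\label{eq:upper}
F(X)\ge(\lambda-\lambda_-)U+\zeta L\log n-2\sum_ug_u,\qquad\sum_ug_u\le n^{\gamma-\cJ(t+3\zeta)+o(1)}.
\end{equation}
The second bound holds w.h.p.\ by \eqref{eq:ld} and Markov's inequality, since $g_u=O(\kappa)$ and a node with $g_u>0$ is detached at level $(t+3\zeta)\log n$. If $\cJ(t)>\gamma$ and $\zeta$ is small, we get $U+L=o(1)$ at $\hat X$. Hence $\tr\hat X=r+o(1)$.

\emph{Failure for $t\le a$.} Suppose $\cJ(t)<\gamma$. Let $G(t)=-\min F$ at penalty $t\log n$, and fix $t'\in(2\sigma,t)$. Letting $\zeta\to0$ in \eqref{eq:upper} gives $G(t')\le n^{\gamma-\cJ(t')+o(1)}$.

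At penalty $t\log n$, the set $T=\{u:\alpha_u\le-\zeta\kappa\}$ contains every node detached at level $(t-3\zeta)\log n$. By \eqref{eq:ld} and Lemma~\ref{lem:read}, $|T|\ge mn^{\gamma-\cJ(t-3\zeta)-o(1)}$ w.h.p.\ for small $\zeta$. Lemma~\ref{lem:beat}(b) with $\theta=\zeta/(2t)$ gives $G(t)\ge\theta(\zeta\kappa|T|-\lambda)$. Letting $\zeta\to0$, we get $G(t)\ge n^{\gamma-\cJ(t)-o(1)}$.

Evaluating the objective with penalty $t'\log n$ at $\hat X$ gives
\[
G(t')\ge G(t)+(t-t')(\tr\hat X-r)\log n .
\]
Since $\cJ(t)<\min\{\gamma,\cJ(t')\}$, this forces $r-\tr\hat X\to\infty$.

\emph{Failure for $t>a$.} For each fixed $\eta$, (E1)--(E3) give $\beta=o(n\kappa)=o(r\log n)$. Also $\cD=2\lambda_+L$ and $L\le r$. Letting $\eta\to0$ in Lemma~\ref{lem:approx},
\[
F(X)=\ip\Lambda X-(\lambda-\lambda_+)L+o(r\log n)
\]
for all feasible $X$. Compare $\hat X$ with $\one\one^T/n$, which has $U=0$ and $L=r-1$. This shows that $\hat X$ has $U=o(r)$ and $L=r-o(r)$. So $\tr\hat X=o(r)$.

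\paragraph{Part (b).}
For $t<2\sigma$, no solution has trace $r$. For $t>2\sigma$, combine Theorem~\ref{th:exact} with \eqref{eq:ld} and the continuity of $\cI$ and $\cJ$.

\paragraph{Part (c).}
If both inequalities hold, part (b) applies for $t$ slightly above $2\sigma$. When $X_0$ is the unique solution of \eqref{sdp}, it is also the unique solution of (SDP-PW).

Conversely, (SDP-PW) is strictly feasible at a convex combination of $I$ and $\one\one^T/n$. So if $X_0$ solves it, then by duality $X_0$ solves \eqref{sdp} for some real $\lambda$. W.h.p.\ $S_1$ contains two disjoint edges $uv$ and $u'v'$ with no other edge among these four nodes. Let $z=\one_{\{u,v\}}-\one_{\{u',v'\}}$. For small $\theta>0$ the matrix $X_0+\theta zz^T$ is feasible and changes the objective by $4\theta(1-\lambda)$. Hence $\lambda\ge1$.

If $\sigma=0$, apply Theorem~\ref{th:exact}(b) with $\mu=1$. If $\sigma>0$, take $\mu=(2\sigma-\zeta)\log n$ for a small $\zeta>0$. Theorem~\ref{th:ends}(b)(ii) excludes $\lambda\le\mu$, and Theorem~\ref{th:exact}(b) excludes $\lambda\ge\mu$. In both cases the hypothesis of Theorem~\ref{th:exact}(b) follows from \eqref{eq:ld} and the reversed inequality. \qed

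\end{document}
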